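\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{A Short Proof of the Feedback Capacity Formula\\
for the Compound Finite-State Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Shrader and Permuter's formula
for the capacity of a compound finite-state channel with time-invariant
deterministic feedback and fixed-length codes. As in their theorem, the
channels share finite input, output and state alphabets, and the family
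is otherwise arbitrary. The decoder compares an empirical mutual
information with a threshold. In the analysis, the probability of each
sequence of outputs and states is replaced by its supremum over the
family. One counting lemma then bounds the error probability of a single
code on all the channels at once. The proof needs no Gallager bound, no
quantization of the family and no merging of decoders, and the existence
of the limit in the formula comes out as a by-product.
\end{abstract}

\section{Introduction}

A compound channel is a family of channels, indexed by
$\theta\in\Theta$, one of which governs the whole transmission. The code
is designed without knowing which one, so it has to work for every
member. For memoryless channels without feedback, Blackwell, Breiman and
Thomasian \cite{BBT} and Wolfowitz \cite{Wolfowitz} found the capacity
to be $\max_{Q_X}\inf_\theta I(X;Y|\theta)$. Lapidoth and Telatar
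\cite{LT} treated families of finite-state channels (FSCs), still
without feedback, and obtained
\begin{equation}
\lim_{n\to\infty}\max_{Q_{X^n}}\inf_{s_0,\theta}
\frac1n I(X^n;Y^n|s_0,\theta),
\label{eq:LT}
\end{equation}
where $s_0$ is the initial state.

When feedback is present, Massey's directed information \cite{Massey}
takes the place of mutual information. Coding theorems in terms of it
were proved by Kramer \cite{Kramer}, Tatikonda and Mitter \cite{TM},
Permuter, Weissman and Goldsmith \cite{PWG}, and Kim \cite{Kim}. Shrader
and Permuter \cite{SP} showed that (\ref{eq:LT}), written with directed
information and causally conditioned inputs, is the feedback capacity of
the compound FSC. Their proof follows the plan of \cite{LT}. It
establishes the limit by superadditivity, and bounds the error of
maximum-likelihood (ML) decoding by the feedback version \cite{PWG} of
Gallager's method \cite{Gallager}. It then converts the random code into
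one of constant composition. Finally it adapts the theory of Feder and
Lapidoth \cite{FL}, in which the family is quantized and the ML decoders
of the representatives are merged.

Universal decoding has since been simplified by Merhav \cite{Merhav},
whose treatment allows feedback, and by Elkayam and Feder
\cite{EF14,EF26}. Their general theorems compare a universal decoder
with the best decoder in a class, on average over a random code. To
deduce the capacity formula from them, one must still show that the best
decoder is uniformly reliable, and then extract one code that serves an
infinite family. In \cite{EF26} the extraction goes through a
subexponential set of representative channels. In another direction,
Lomnitz and Feder \cite{LF11} showed that the empirical mutual
information is achievable with no channel model at all, and in
\cite{LF12} they handled channels with memory by coding over
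super-symbols and averaging the channel over the histories that occur.
Those schemes assume common randomness, which is not available here.

In this paper we prove the theorem of \cite{SP} directly and in full
generality. We cut time into blocks of a fixed length, and form the
joint type of the code-trees, the output blocks and the hidden states at
the block boundaries. The probability of a sequence of such quadruples
is a function of its type, whatever the channel. Consequently the usual
type estimates remain valid with a supremum over $\theta$ \emph{inside}
the sum over sequences. They therefore bound $E[\sup_\theta P_e]$ over
the random code, and not merely $\sup_\theta E[P_e]$. This one
calculation replaces the ML analysis, the change of ensemble, the
universal decoding theorem and the extraction of a deterministic code.

The ingredients are known. Decoding by empirical mutual information is
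due to Goppa \cite{Goppa} and Csisz\'ar and K\"orner \cite{CK}. Our
counting lemma is the basic estimate of the method of types, in its form
for sequences with memory \cite{Csiszar}. The pointwise supremum over a
family is Shtarkov's device from universal compression \cite{Shtarkov};
it serves as a decoding metric in \cite{EF26}, whereas we use it only in
the analysis. Viewing code-trees as channel inputs is standard
\cite{Kramer,TM,Kim}, concatenated code-trees and their types appear in
\cite{SP}, and the price $\log|\cS|$ of an unknown state is Gallager's
\cite[ch.~4]{Gallager}. Our treatment of the blocks is closest to that
of \cite{LF12}. The contribution is the combination of these ideas into
a short proof.

Section \ref{sec:problem} states the theorem, Section \ref{sec:converse}
gives the converse, and Section \ref{sec:ach} proves achievability. Two
brief appendices supply the remaining proofs. Apart from the elementary
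properties of entropy, we use only Fano's inequality and Pinsker's
inequality $D(p\|q)\ge\frac12\|p-q\|_1^2$; see \cite{CK}.

Random variables are written in upper case and their values in lower
case, with $x^n=(x_1,\dots,x_n)$ and $x_i^n=(x_i,\dots,x_n)$. Logarithms
are natural, and $\ind\{\cdot\}$ is an indicator. The \emph{type} of a
sequence is its empirical distribution. We write $\hat I(a^N;b^N)$ for
the mutual information of the type of the pairs $(a_k,b_k)$,
$1\le k\le N$.

\section{Problem statement and main result}\label{sec:problem}

Let $\cX$, $\cY$ and $\cS$ be finite input, output and state alphabets,
and let $\Theta$ be any nonempty family of FSCs on them. On channel
$\theta$, given the message, the current input and the entire past, the
output and the next state have distribution
\begin{equation}
P(y_i,s_i|x_i,s_{i-1},\theta).
\end{equation}
Neither terminal knows $\theta$ or $s_0$. Before choosing $x_i$ the
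encoder has seen $z^{i-1}$, where $z_j=f(y_j)$ for a known map $f$ from
$\cY$ onto a set $\cZ$. A constant $f$ gives the problem without
feedback.

A \emph{code-tree} of depth $n$ is a map $a$ that assigns an input
$x_i=a(z^{i-1})$ to each feedback string $z^{i-1}$, $1\le i\le n$. These
maps form a finite set $\cA_n$. If the encoder follows the tree $a$, the
output $y^n$ has probability
\begin{equation}
P(y^n\|x^n,s_0,\theta)=\sum_{s^n}\prod_{i=1}^n
P(y_i,s_i|x_i,s_{i-1},\theta),\qquad x_i=a(z^{i-1}).
\label{eq:law}
\end{equation}
An $(n,M)$ code consists of a tree in $\cA_n$ for each of $M$ messages,
together with a decoder $\cY^n\to\{1,\dots,M\}$. Its error probability
for message $w$ is $P_{e,w}(s_0,\theta)$, and the average over $w$ is
$P_e(s_0,\theta)$. Put $\lambda=\sup_{s_0,\theta}P_e(s_0,\theta)$.

A rate $R\ge0$ is \emph{achievable} if there are $(n,M)$ codes with
$M\ge e^{nR}$ and $\lambda$ arbitrarily small, and the capacity is the
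supremum of such rates. One may require in addition that $n\to\infty$.
Indeed, $\lambda$ covers every initial state, so $k$ consecutive uses of
a code with $\lambda\le k^{-2}$ form a $(kn,M^k)$ code with
$\lambda\le k^{-1}$.

A causally conditioned input distribution is a product
$Q(x^n\|z^{n-1})=\prod_{i=1}^nQ(x_i|x^{i-1},z^{i-1})$. It gives
$(X^n,Y^n)$ the joint law $Q(x^n\|z^{n-1})P(y^n\|x^n,s_0,\theta)$, under
which the directed information is
\begin{equation}
I(X^n\to Y^n|s_0,\theta)=\sum_{i=1}^nI(X^i;Y_i|Y^{i-1},s_0,\theta).
\end{equation}
Define
\begin{equation}
C_n=\max_{Q_{X^n\|Z^{n-1}}}\inf_{s_0,\theta}
\frac1nI(X^n\to Y^n|s_0,\theta),\qquad
\hat C_n=C_n-\frac{\log|\cS|}{n}.
\label{eq:Cn}
\end{equation}

\begin{theorem}[Shrader and Permuter \cite{SP}]\label{thm:main}
For any nonempty family of FSCs on common finite alphabets
$\cX,\cY,\cS$, and any feedback map $f$, the limit
\begin{equation}
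C=\lim_{n\to\infty}\max_{Q_{X^n\|Z^{n-1}}}\inf_{s_0,\theta}
\frac1nI(X^n\to Y^n|s_0,\theta)
\end{equation}
exists and equals the feedback capacity of the compound channel.
\end{theorem}

Directed information enters the proof only through the following
standard reformulation (cf.\ \cite{Kramer,TM}), which is verified in
Appendix \ref{app:trees}.

\begin{lemma}\label{lem:trees}
Let the encoder follow a random tree $A$ with distribution $\pi$ on
$\cA_n$. Then
\begin{equation}
nC_n=\max_\pi\inf_{s_0,\theta}I(A;Y^n|s_0,\theta),
\label{eq:trees}
\end{equation}
and the maxima in (\ref{eq:Cn}) and (\ref{eq:trees}) are attained.
\end{lemma}

\section{Existence of $C$ and the converse}\label{sec:converse}

\begin{proposition}\label{prop:limit}
The sequence $C_n$ converges, and its limit is $C=\sup_m\hat C_m$.
\end{proposition}

This statement also appears in \cite{SP}. In Appendix \ref{app:limit} we
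read it off from inequality (\ref{eq:fano}) and Theorem \ref{thm:ach}
below, whose proofs do not use it.

For the converse, take any $(n,M)$ code. Let $W$ be a uniform message
and $A$ its tree. The output depends on $W$ only through $A$, so Fano's
inequality gives, for every $s_0$ and $\theta$,
\[
\log M=I(W;Y^n|s_0,\theta)+H(W|Y^n,s_0,\theta)
\le I(A;Y^n|s_0,\theta)+\lambda\log M+1.
\]
The distribution of $A$ does not depend on $(s_0,\theta)$. Taking the
infimum and applying Lemma \ref{lem:trees}, we obtain
\begin{equation}
C_n\ge(1-\lambda)\frac{\log M}{n}-\frac1n.
\label{eq:fano}
\end{equation}
Letting $n\to\infty$ and $\lambda\to0$ shows that every achievable rate
is at most $C$.

\section{Achievability}\label{sec:ach}

Rate zero is always achievable. In view of Proposition \ref{prop:limit},
the next result therefore completes the proof of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:ach}
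Let $m\ge1$ and $0<R<\hat C_m$. There is a $\gamma>0$ such that, for
every sufficiently large $n$, some $(n,\lceil e^{nR}\rceil)$ code
satisfies $\sup_{s_0,\theta}P_e(s_0,\theta)\le e^{-\gamma n}$.
\end{theorem}

We begin with the counting lemma, apply it to blocks of $m$ channel
uses, and then choose the code.

\subsection{A counting lemma}

\begin{lemma}\label{lem:count}
Let $\cU$ and $\cV$ be finite sets. For $1\le k\le N$ let $u_k\in\cU$ be
a prescribed function of $k$ and $v^{k-1}$. Given $v^N\in\cV^N$, let $T$
be the type of the pairs $(u_k,v_k)$, and put
$\hat p(v^N)=\prod_{k=1}^NT(v_k|u_k)$. Then for every conditional
distribution $G(v|u)$,
\begin{equation}
\prod_{k=1}^NG(v_k|u_k)=\hat p(v^N)\,e^{-ND(T\|\nu)},
\qquad\text{where }\nu(u,v)=T(u)G(v|u).
\label{eq:identity}
\end{equation}
Moreover,
\begin{equation}
\sum_{v^N}\hat p(v^N)\le(N+1)^{|\cU||\cV|}.
\label{eq:count}
\end{equation}
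\end{lemma}

\begin{IEEEproof}
Each pair $(u,v)$ occurs $NT(u,v)$ times, so grouping equal factors
gives (\ref{eq:identity}), with the convention $e^{-\infty}=0$. For
(\ref{eq:count}), fix a type $T$, and choose the distribution
$T(\cdot|u)$ arbitrarily when $T(u)=0$. The product
$\prod_kT(v_k|u_k)$ sums to one over $\cV^N$, as is seen by summing over
$v_N$, then $v_{N-1}$, and so on. Hence the sequences of type $T$
contribute at most one to (\ref{eq:count}). There are at most
$(N+1)^{|\cU||\cV|}$ types.
\end{IEEEproof}

\subsection{Estimates for the whole family}

Write $\cA=\cA_m$ and $\cB=\cY^m$, and let $\pi$ attain the maximum in
(\ref{eq:trees}) for depth $m$. Define $\epsilon>0$ and a threshold $r$
by
\begin{equation}
r=mR+\epsilon=m\hat C_m-\epsilon.
\end{equation}
Let $K_\theta(b,s'|a,s)$ be the probability that channel $\theta$,
started in state $s$ and driven by the tree $a\in\cA$, emits the block
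$b\in\cB$ and ends in state $s'$.

A sequence $a^N\in\cA^N$ defines a concatenated code-tree of depth $Nm$:
during block $k$ the encoder follows $a_k$, using only the feedback from
that block. Let $\sigma_k=s_{km}$ be the state after block $k$. Given
$a^N$ and $\sigma_0$, the probability of $(b^N,\sigma^N)$ is
$\prod_kK_\theta(b_k,\sigma_k|a_k,\sigma_{k-1})$. We attach to each
$\omega=(a^N,b^N,\sigma_0^N)$ the weight
\begin{equation}
\mu(\omega)=\sup_{\theta\in\Theta}\prod_{k=1}^N
\pi(a_k)K_\theta(b_k,\sigma_k|a_k,\sigma_{k-1}).
\end{equation}
Let $\pi^N$ be the product distribution on $\cA^N$, and let
$L=(N+1)^{|\cA||\cB||\cS|^2}$, which is a polynomial in $N$.

\begin{lemma}\label{lem:est}
There is a $\delta>0$ such that, for all $N\ge1$,
\begin{align}
\pi^N\{a^N:\hat I(a^N;b^N)\ge r\}&\le Le^{-Nr}
\quad\text{for every }b^N\in\cB^N,\label{eq:wrong}\\
\sum_\omega\mu(\omega)&\le|\cS|L,\label{eq:mass}\\
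\sum_{\omega:\,\hat I(a^N;b^N)<r}\mu(\omega)&\le|\cS|Le^{-N\delta}.
\label{eq:true}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $b^N$ and apply Lemma \ref{lem:count} with $u_k=b_k$, $v_k=a_k$ and
$G(a|b)=\pi(a)$. The divergence in (\ref{eq:identity}) equals
$\hat I(a^N;b^N)+D(T_A\|\pi)$, where $T_A$ is the type of $a^N$. Thus
$\pi^N(a^N)\le\hat p(a^N)e^{-Nr}$ on the set in (\ref{eq:wrong}), and
(\ref{eq:wrong}) follows from (\ref{eq:count}).

Next fix $\sigma_0$ and apply Lemma \ref{lem:count} with
$u_k=\sigma_{k-1}$ and $v_k=(a_k,b_k,\sigma_k)$. Now $T$ is the
distribution of a quadruple $(S,A,B,S')$, and $\hat p$ does not depend
on $\theta$. Hence
\begin{equation}
\mu(\omega)=\hat p(v^N)\sup_\theta e^{-ND(T\|\nu_\theta)},\qquad
\nu_\theta(s,a,b,s')=T(s)\pi(a)K_\theta(b,s'|a,s).
\label{eq:mu}
\end{equation}
In particular $\mu(\omega)\le\hat p(v^N)$. Summing over $v^N$ and
$\sigma_0$ proves (\ref{eq:mass}).

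Under $\nu_\theta$, conditionally on $S=s$, the tree $A$ has
distribution $\pi$ and $B$ is the resulting output of channel $\theta$
started in state $s$. The choice of $\pi$ gives $I(A;B|S)\ge mC_m$.
Therefore, under every $\nu_\theta$,
\begin{equation}
I(A;B)\ge I(A;B|S)-H(S)\ge mC_m-\log|\cS|=r+\epsilon.
\label{eq:gap}
\end{equation}
The function $I(A;B)$ is uniformly continuous on the compact simplex of
distributions on $\cS\times\cA\times\cB\times\cS$. Choose $\eta>0$ so
that it changes by less than $\epsilon$ between any two distributions at
$L_1$ distance less than $\eta$. This $\eta$ depends only on $\epsilon$
and the alphabets. If $\hat I(a^N;b^N)<r$, then (\ref{eq:gap}) forces
$\|T-\nu_\theta\|_1\ge\eta$ for all $\theta$. By Pinsker's inequality
and (\ref{eq:mu}), we then have $\mu(\omega)\le\hat p(v^N)e^{-N\delta}$
with $\delta=\eta^2/2$. Summing as before proves (\ref{eq:true}).
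\end{IEEEproof}

\subsection{Existence of the code}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
Let $M=\lceil e^{nR}\rceil$ and $N=\lfloor n/m\rfloor$. The last $n-Nm$
channel uses carry a fixed symbol and are ignored. Draw the concatenated
trees $a^N(1),\dots,a^N(M)$ independently from $\pi^N$. On receiving
$b^N$, the decoder outputs the least $w$ with
$\hat I(a^N(w);b^N)\ge r$, or $1$ if there is none.

An error requires that the transmitted tree fail this test or that
another tree pass it. So for every codebook, and all $s_0$ and $\theta$,
the probability $P_{e,w}(s_0,\theta)$ is at most
\begin{multline}
\Lambda_w=\sum_{b^N,\,\sigma_0^N}
\Bigl[\sup_{\theta'\in\Theta}\prod_{k=1}^N
K_{\theta'}(b_k,\sigma_k|a_k(w),\sigma_{k-1})\Bigr]\\
\times\Bigl[\ind\{\hat I(a^N(w);b^N)<r\}
+\sum_{w'\ne w}\ind\{\hat I(a^N(w');b^N)\ge r\}\Bigr],
\label{eq:Lambda}
\end{multline}
a quantity that depends on neither $s_0$ nor $\theta$. Average it first
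over the trees of the messages $w'\ne w$, and then over the tree of $w$:
\begin{align}
E[\Lambda_w]
&\stackrel{(a)}{\le}\sum_\omega\mu(\omega)
\Bigl[\ind\{\hat I(a^N;b^N)<r\}+(M-1)Le^{-Nr}\Bigr]\nonumber\\
&\stackrel{(b)}{\le}|\cS|Le^{-N\delta}+|\cS|L^2e^{mR}e^{-N\epsilon}.
\label{eq:final}
\end{align}
Here $(a)$ uses (\ref{eq:wrong}), and $(b)$ uses (\ref{eq:true}),
(\ref{eq:mass}) and $M-1\le e^{(N+1)mR}$. For some codebook,
$\frac1M\sum_w\Lambda_w$ is no larger than the right side of
(\ref{eq:final}), and then neither is $\sup_{s_0,\theta}P_e(s_0,\theta)$.
Since $L$ is polynomial in $N$, any positive
$\gamma<\min(\delta,\epsilon)/m$ has the required property.
\end{IEEEproof}

Theorems \ref{thm:main} and \ref{thm:ach} also hold for the maximal
error probability. Draw $2M$ trees, choose a codebook as above, and keep
the $M$ messages with the smallest $\Lambda_w$. Each retained
$\Lambda_w$ is at most twice the average, and deleting messages only
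removes terms from (\ref{eq:Lambda}). Thus
$\sup_{w,s_0,\theta}P_{e,w}(s_0,\theta)$ is at most a constant times the
right side of (\ref{eq:final}).

\section{Conclusion}

The feedback capacity of a compound FSC with finite alphabets follows
from Fano's inequality and one count of types. Including the states at
the block boundaries in the type accounts for the memory of the channel,
with no assumption of ergodicity or indecomposability. Taking the
supremum over the family before summing accounts for the uncertainty
about the channel, with no assumption on the size of the family.

The argument gives a positive error exponent at each positive rate below
capacity, but we make no claim that this exponent matches that of ML
decoding. The universal decoding theorem of \cite{SP} addresses that
separate question. It is not reproved here, and the capacity formula
does not require it.

\appendices

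\section{Proof of Lemma \ref{lem:trees}}\label{app:trees}

Fix $s_0$ and $\theta$ and omit them from the notation. The inputs $X^i$
are a function of $(A,Y^{i-1})$. By (\ref{eq:law}), the conditional law
of $Y_i$ given $(A,Y^{i-1})$ is $P(y^i\|x^i)/P(y^{i-1}\|x^{i-1})$, which
involves the tree only through $x^i$. Hence
$H(Y_i|A,Y^{i-1})=H(Y_i|X^i,Y^{i-1})$, and the chain rule gives
\begin{equation}
I(A;Y^n)=I(X^n\to Y^n).
\label{eq:equal}
\end{equation}

It remains to match the two sets of input distributions. Given $\pi$,
put $q_0=1$ and
\[
q_i(x^i,z^{i-1})=\pi\{a:a(z^{j-1})=x_j\text{ for all }j\le i\}.
\]
Then $(X^n,Y^n)$ has law $q_n(x^n,z^{n-1})P(y^n\|x^n)$. Since
$\sum_{x_i}q_i=q_{i-1}$, the ratios $q_i/q_{i-1}$ define conditional
distributions $Q(x_i|x^{i-1},z^{i-1})$, chosen arbitrarily where
$q_{i-1}=0$, and $q_n=Q(x^n\|z^{n-1})$. Conversely, given $Q$, label a
tree level by level, drawing the label at node $z^{i-1}$ from
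$Q(\cdot|x^{i-1},z^{i-1})$, where $x^{i-1}$ lists the labels of its
ancestors. The resulting $\pi$ has $q_n=Q(x^n\|z^{n-1})$. Neither
construction involves $s_0$ or $\theta$, so by (\ref{eq:equal}) the
infima in (\ref{eq:Cn}) and (\ref{eq:trees}) range over the same values,
up to the factor $n$.

Finally, an infimum of continuous functions of $\pi$ is upper
semicontinuous, and so attains its maximum on the simplex of
distributions on $\cA_n$. \hfill\IEEEQED

\section{Proof of Proposition \ref{prop:limit}}\label{app:limit}

Let $C^*=\sup_m\hat C_m$, which is at most $\log|\cY|$. From
$0\le C_n\le C^*+\frac1n\log|\cS|$ we get
\[
0\le\liminf_{n\to\infty}C_n\le\limsup_{n\to\infty}C_n\le C^*.
\]
This settles the case $C^*=0$. Otherwise let $0<R<C^*$. Theorem
\ref{thm:ach} provides codes of rate at least $R$ for all large $n$,
with $\lambda\to0$. Applied to these codes, (\ref{eq:fano}) gives
$\liminf_nC_n\ge R$. Letting $R$ increase to $C^*$ completes the proof.
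\hfill\IEEEQED

\end{document}
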